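# AN INDEX THEOREM FOR THE DYNAMIC ALLOCATION OF CONTROLLED BROWNIAN PROJECTS

Claude

*Autonomous unpublished manuscript*

We solve the allocation problem for any number of unequal Brownian projects when one chooses both the project to engage and its drift and volatility. Rewards are linear in the state, coefficients depend only on the action, and the drifts obey a lower bound that holds whenever they are nonnegative. Whittle's condition need not hold, and no Gittins rule need be optimal. We compute the Legendre transform of the value explicitly, show that an index rule in the dual variables is optimal, and construct the optimal process. The same solution is obtained for geometric Brownian projects with nonnegative payouts and with growth rates that are nonnegative and below the discount rate.

**1. Introduction.** Suppose that $d$ projects compete for a single unit of effort and that idle projects do not change. If each project can be run in only one way, Gittins' theorem [6] reduces the allocation problem to $d$ separate problems. Karatzas [8] made this reduction explicit for one-dimensional diffusions, and so solved a degenerate, fully nonlinear Bellman equation in every dimension. Mandelbaum [11] and El Karoui and Karatzas [4] extended the continuous-time theory to much more general reward processes.

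Usually one must also decide *how* to run a project: how hard to push it, how much risk to take, and when to commit to it. Such a family of controlled projects is called a bandit superprocess [6], [13]. Whittle [14] showed that the index theorem survives if the best way to run each project against a retirement payment is independent of the size of that payment; see also Glazebrook [7]. This condition is very restrictive. Without it, the Whittle integral is only an upper bound [2], and even simple discrete instances are NP-hard [5]. The general results concern approximation; see [3] for an account.

Exact solutions without Whittle's condition are scarce. The closest to ours is that of Ke, Shen and Villas-Boas [9]. Their basic model is undiscounted search among driftless Brownian alternatives with one mode of sampling, studied mainly for two alternatives or for identical ones. Ke and Villas-Boas [10] treat two alternatives with binary values. Moscarini and Smith [12] control the intensity of sampling for a single project.

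Here we allow any number of unequal projects, each with its own compact set of actions, and we allow discounting. One ordinary differential equation per project produces an index function $I_j$. The argument of $I_j$ is the marginal value $p_j=\partial V/\partial x_j$, which is also the share of the future that project $j$ will receive. It is optimal to engage the project with the largest $I_j(p_j)$. The vector $p$ and the value $V$ come from maximizing one explicit concave function on a simplex. Our projects are more general than those of [8] in being controlled, and more special in being arithmetic or geometric Brownian motions with linear rewards.

The main difficulty is that engaging one project reveals information which helps to control the others. We must show that this never justifies a departure from the index rule. The proof rests on an exact diagonalization of the Hessian of the Legendre transform (Lemma 5.1).

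**2. The dynamic allocation problem.** Fix $d\ge2$ and a discount rate $\alpha\ge0$. Project $j$ has a compact metric space $U_j$ of actions, carrying continuous functions $\mu_j$, $\sigma_j>0$ and $c_j$.

A *policy* consists of a filtered probability space with a Brownian motion $B$, progressively measurable processes $i(t)\in\{1,\dots,d\}$ and $u(t)\in U_{i(t)}$, and a stopping time $\tau$. The states satisfy

$$dX_j(t)=1_{\{i(t)=j\}}\big[\mu_j(u(t))\,dt+\sigma_j(u(t))\,dB(t)\big],\qquad X_j(0)=x_j. \tag{2.1}$$

At time $\tau$ one may adopt project $j$ and receive $X_j(\tau)+K_j$, or retire and receive $M$. The constants $K_j,M$ lie in $[-\infty,\infty)$, so any of these options may be absent. Retirement gets the label $0$, with $X_0\equiv x_0=M$ and $K_0=0$. The value $V(x)$, $x\in\mathbb R^d$, is the supremum over policies of

$$E\Big[\int_0^\tau e^{-\alpha t}\big(\alpha X_{i(t)}(t)-c_{i(t)}(u(t))\big)dt+1_{\{\tau<\infty\}}e^{-\alpha\tau}\max_{0\le j\le d}\big(X_j(\tau)+K_j\big)\Big]. \tag{2.2}$$

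When $\alpha=0$ we assume that $K_j$ is finite and $c_j>\mu_j$, and we admit only policies with $E\tau<\infty$.

Put

$$y_j^*=\max\Big\{K_j,\ \max_{U_j}\frac{\mu_j-c_j}{\alpha}\Big\}\quad(y_j^*=K_j\text{ if }\alpha=0),\qquad \kappa_j=\alpha y_j^*+c_j-\mu_j\ge0 .$$

Let $\ell_j$ be the largest positive root of the equations $\alpha\ell^2+\mu_j(u)\ell=\sigma_j^2(u)/2$, as $u$ ranges over the actions with $\kappa_j(u)=0$. If there is no such action, let $\ell_j=0$. Our standing assumption is

$$\mu_j(u)\ge-\alpha\ell_j\qquad\text{for all }j\text{ and }u\in U_j. \tag{2.3}$$

It holds for every project with nonnegative drifts. It also holds for a project with an uncontrolled drift of either sign and $K_j=-\infty$.

Define

$$A_j(y,p)=\min_{u\in U_j}\frac{2\,[\alpha y+c_j(u)-\mu_j(u)p]}{\sigma_j^2(u)}. \tag{2.4}$$

In Section 3 we solve the equation

$$Y_j'(p)=-\frac{1-p}{a_j(p)},\qquad a_j(p)=A_j(Y_j(p),p),\qquad Y_j(1)=y_j^*. \tag{2.5}$$

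The *index* of project $j$ is

$$I_j(p)=\frac{p(1-p)}{a_j(p)}=-pY_j'(p),\qquad 0\le p<1. \tag{2.6}$$

Set $Y_0=I_0=0$. On the simplex $\Delta$ of probability vectors $(p_0,\dots,p_d)$, define

$$\Psi(q)=\sum_j\int_0^{q_j}I_j(r)\,dr,\qquad 
\mathcal E(p)=\sum_j\int_0^{p_j}Y_j(r)\,dr-\int_0^1\min_{q\in\Delta,\ sq\le p}\Psi(q)\,ds. \tag{2.7}$$

THEOREM 2.1. *Under the assumptions above, the following hold.*

(a) *The function $\mathcal E$ is continuous and concave, and*

$$V(x)=\max_{p\in\Delta}\Big[\sum_{j=0}^dp_jx_j+\mathcal E(p)\Big]. \tag{2.8}$$

*If $M=-\infty$, one imposes $p_0=0$ and omits the term $p_0x_0$.*

(b) *The function $V$ is convex and has a Lipschitz gradient. The maximizer $p(x)$ is unique, and $p_j(x)=\partial V/\partial x_j$ for $j\ge1$.*

(c) *From every initial state there is an optimal policy of the following form. It stops when $p=p(X(t))$ first becomes a vertex of $\Delta$. At almost every earlier time it engages a project with the largest index $I_j(p_j)$, using an action that attains the minimum in $A_j(Y_j(p_j),p_j)$. Every idle project sits at its running minimum, and the vector of running minima follows a deterministic curve.*

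We write $\Phi(x)$ for the right side of (2.8). Section 5 proves $V\le\Phi$, and Section 6 constructs a policy that attains $\Phi$.

**3. A single project.** In this section we omit the subscript $j$.

LEMMA 3.1. *Equation (2.5) has a unique solution $Y$ that is Lipschitz on $[0,1]$, is $C^1$ on $[0,1)$, and has $a>0$ on $[0,1)$. The function $a$ is Lipschitz and nonincreasing.*

PROOF. Write $r=1-p$ and $Y=y^*+r\rho(r)$. The equation becomes

$$(r\rho)'=F(\rho,r):=\max_u\frac{\sigma^2}{2(\alpha\rho+\mu+\kappa/r)} .$$

The continuous function $\alpha\ell+\mu+\kappa$ is positive on $U$. This follows from (2.3) where $\kappa>0$, and from the definition of $\ell$ where $\kappa=0$. Hence, on $\{\rho\ge\ell,\ 0<r\le1\}$, the function $F$ is locally Lipschitz and bounded by a constant $C$. It is nonincreasing in $\rho$ and nondecreasing in $r$, and $F(\ell,r)\ge\ell$. The root $\rho_0(r)\ge\ell$ of $F(\rho,r)=\rho$ is therefore nondecreasing in $r$.

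Solve $r\rho'=F-\rho$ with $\rho(\varepsilon)=\ell$. The solution cannot cross $\rho_0$, so it is nondecreasing and

$$\ell\le\rho\le(r\rho)'\le C .$$

A subsequential limit as $\varepsilon\downarrow0$ solves the equation on $(0,1]$ with the same bounds. For each action, the quantity $\alpha Y+c-\mu p=\kappa+\alpha r\rho+\mu r$ has $r$-derivative at least $\alpha\ell+\mu\ge0$. This gives the assertions about $a$.

Finally, $A$ is nondecreasing in $y$. The distance between two solutions is thus nonincreasing in $r$, and it vanishes at $r=0$. □

Define $\zeta$ and $\varphi$ by

$$\zeta(p)=-Y(0)+\int_0^p\frac{dr}{a(r)},\qquad \varphi(\zeta(p))=\zeta(p)+Y(p).$$

Differentiation gives

$$\varphi'(\zeta(p))=p,\qquad \varphi''(\zeta(p))=a(p). \tag{3.1}$$

Thus $\varphi$ solves the Bellman equation for this project alone, with retirement payment zero, on the continuation interval $(\zeta(0),\zeta(1))$. Since $a$ is Lipschitz and $a(1)=\min 2\kappa/\sigma^2$, we have the following alternative:

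$$\begin{aligned}&\text{either}\quad a(1)>0,\quad \zeta(1)<\infty\quad\text{and}\quad y^*=K;\\ &\text{or}\qquad\ a(p)\le C(1-p)\quad\text{and}\quad\zeta(1)=\infty.\end{aligned} \tag{3.2}$$

When $\alpha=0$, the first case always holds.

REMARK. Against a retirement payment $m$, the action at state $x$ is selected by $p=\varphi'(x-m)$. Whittle's condition therefore fails as soon as different values of $p$ require different decisions.

With one action and $K=-\infty$, we find $Y(p)=y^*+\ell(1-p)$ and $I(p)=\ell p$. The Gittins index is then $x+Y(0)$, in agreement with formula (3.22) of [8] for a linear reward.

For any driftless project, (2.5) is solved by the quadrature $\int_{y^*}^{Y(p)}A(y)\,dy=(1-p)^2/2$. With one action, $c>0$ and $K=0$, this gives

$$I(p)=\frac{\sigma^2p(1-p)}{\sqrt{4c^2+2\alpha\sigma^2(1-p)^2}}. \tag{3.3}$$

**4. The index and its balanced points.** Fix a set $N\subseteq\{0,\dots,d\}$ of $n\ge2$ labels, and let $\Delta_N$ be the corresponding face of $\Delta$, with vertices $e_k$. Vectors in this section are indexed by $N$, and $|\cdot|$ is the $\ell^1$ norm. For $b\ge0$ with $|b|\ge1$, put

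$$Q(b)=\{q\in\Delta_N:q\le b\},\qquad m(b)=\min_{Q(b)}\Psi .$$

The indices are bounded, and every point of $Q(b)$ is within $2|b-b'|$ of $Q(b')$. So $m$ is bounded and Lipschitz. In particular, $\mathcal E$ is continuous on $\Delta$.

Say that $j$ *leads* at $q$ if $I_j(q_j)=\max_iI_i(q_i)$, and that $j$ is *slack* if $q_j<b_j$. A point of $Q(b)$ is *balanced* if all its coordinates are positive and every slack label leads. Label $0$ never leads at such a point.

If $b$ is strictly positive, every minimizer of $\Psi$ on $Q(b)$ other than a vertex is balanced. Indeed, its largest index is positive, and moving mass from a leader to a slack label of smaller index would lower $\Psi$. This also excludes zero coordinates, since $I_j(0)=0$.

The function $\Psi$ need not be convex. The following inequality replaces convexity.

LEMMA 4.1. *Let $q\ne q'$ be strictly positive points of $\Delta_N$, and put $r_k=q'_k/q_k$. Let $j$ have the largest ratio and $i$ the smallest. Then*

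$$I_j(q_j')\ge r_ir_jI_j(q_j),\qquad I_i(q_i')\le r_ir_jI_i(q_i). \tag{4.1}$$

*If $n\ge3$ and $j$ leads at $q$, then $I_j(q_j')>I_i(q_i')$.*

PROOF. We have $r_j>1>r_i$. The number $(1-q_j')/(1-q_j)$ is a weighted average of the $r_k$ with $k\ne j$, so it is at least $r_i$. Likewise $(1-q_i')/(1-q_i)\le r_j$. Now (4.1) follows from (2.6) and the monotonicity of the functions $a_k$; for label $0$ it is trivial.

The last assertion is clear if $i=0$. Otherwise, a third label $k$ has $r_k>r_i$ or $r_k<r_j$, which makes one of the inequalities (4.1) strict. □

LEMMA 4.2. *Let $n\ge3$, and let $q$ be balanced for $b$.*

(i) *The point $q$ is the only minimizer of $\Psi$ on $Q(b)$.*

(ii) *If $q'\ne q$ is balanced for $b'$, then $|q'-q|\le2\max_k|b_k'/b_k-1|$. If also $b'\ge b$, then a label $j$ with the largest ratio does not lead at $q$, and $r_j\le b_j'/b_j$.*

PROOF. (i) Take $q'\in Q(b)$ different from $q$, with ratios $r_k\ge0$. For $0<t\le|q'-q|/2$, choose $\underline r\le1\le\bar r$ so that

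$$\sum_kq_k(r_k-\bar r)^+=t=\sum_kq_k(\underline r-r_k)^+ .$$

Truncating the ratios to $[\underline r,\bar r]$ gives a piecewise linear path from $q'$ to $q$, strictly positive for $t>0$. Along it, mass moves from labels of largest ratio to labels of smallest ratio. The former satisfy $q_j<q'_j\le b_j$, so they lead at $q$. By Lemma 4.1, $\Psi$ decreases strictly along the path.

(ii) By Lemma 4.1, either $j$ does not lead at $q$, or $i$ does not lead at $q'$. In the first case $q_j=b_j$, so $r_j\le b'_j/b_j$. In the second, $q'_i=b'_i$, so $r_i\ge b'_i/b_i$. The estimate follows from $|q'-q|\le2\min(r_j-1,1-r_i)$. If $b'\ge b$, the second case is impossible because $r_i<1$. □

LEMMA 4.3. *Let $z\in(0,\infty)^N$ and $S=|z|$. There are minimizers $q(s)$ of $\Psi$ on $Q(z/s)$, $0<s\le S$, and numbers $s_*\in[0,S)$ and $s_j\in[s_*,S]$, with these properties.*

(i) *The path $z(s)=sq(s)$ is nondecreasing, hence Lipschitz. For $s>s_*$ the point $q(s)$ is balanced; denote its largest index by $g(s)$.*

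(ii) *Label $j$ leads for $s_*<s\le s_j$, and $z_j(s)=z_j$ for $s\ge s_j$. If $n\ge3$, then $j$ is slack for $s_*<s<s_j$ and does not lead for $s>s_j$.*

(iii) *If $s_*=0$, then $q(s)$ is constant for small $s$. If $s_*>0$, there is a label $k$ such that $s_*=s_k=z_k$, $q(s)=e_k$ for $s\le s_*$, and $g(s_*+)=0$. When $0\in N$, the second case holds with $k=0$.*

PROOF. Let $n\ge3$. The set of $s$ admitting a balanced point contains $S$. It is relatively open, for otherwise a limit of vertex minimizers would contradict Lemma 4.2(i). Let $(s_*,S]$ be its component containing $S$.

For $s'<s$ in this interval, Lemma 4.2(ii) gives $q(s')\le(s/s')q(s)$. This is the monotonicity in (i). If $z_j(s')=z_j$, then $j$ has the largest ratio, namely $s/s'$, and so does not lead at $q(s)$. Thus (ii) holds with $s_j=\inf\{s>s_*:z_j(s)=z_j\}$.

For small $s$ we have $Q(z/s)=\Delta_N$, which settles the case $s_*=0$.

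If $s_*>0$, then $q(s_*+)$ is a minimizer that is not balanced, hence a vertex $e_k$. For $s$ slightly above $s_*$ all other labels are slack and lead, so $g(s_*+)=0$. If we had $s_*<z_k$, then $k$ would be slack as well, and $q(s)$ would be balanced for $z/s_*$. Hence $s_*=z_k=s_k$.

For these same $s$, the point $q(s)$ remains balanced when all constraints except the $k$th are removed. It therefore minimizes $\Psi$ on $\{q_k\le z_k/s\}$. Letting $s\downarrow s_*$ shows that $e_k$ minimizes $\Psi$ on all of $\Delta_N$, so we may put $q(s)=e_k$ for $s\le s_*$. If $0\in N$, the only global minimizer is $e_0$, which gives the last assertion.

Now let $N=\{i,j\}$, with $j$ leading at $z/S$. The derivative of $\Psi$ with respect to $r=q_j$ has the sign of

$$1/a_j(r)-1/a_i(1-r),$$

where $1/a_0=0$. This expression is nondecreasing in $r$. Decrease $z_j$ alone until the expression or $z_j$ vanishes, and keep $q$ constant from then on. This path has all the stated properties. □

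Extend $\mathcal E$ by homogeneity:

$$\mathcal E(z)=S\sum_j\int_0^{z_j/S}Y_j(r)\,dr-\int_0^Sm(z/s)\,ds .$$

It is locally Lipschitz on $(0,\infty)^N$, because $m(z/s)$ is constant for small $s$. Define

$$y_j(z)=Y_j\Big(\frac{z_j}{s_j}\Big)+\int_{s_j}^Sg(s)\frac{ds}s
=Y_j\Big(\frac{z_j}S\Big)+\int_{s_*}^S\big[g(s)-I_j(q_j(s))\big]\frac{ds}s . \tag{4.2}$$

The two expressions agree by (2.6) and Lemma 4.3(ii). The second shows that $y_j(z)\ge Y_j(z_j/S)$.

LEMMA 4.4. *For every $\eta\in\mathbb R^N$,*

$$\liminf_{t\downarrow0}\frac{\mathcal E(z+t\eta)-\mathcal E(z)}t\ge y(z)\cdot\eta .$$

*Consequently $\mathcal E(z)=z\cdot y(z)$. If a maximizer $p$ in (2.8) has support $N$, then*

$$\Phi(x)=x_j+y_j(p),\qquad j\in N. \tag{4.3}$$

PROOF. For $s_*<s<S$ some label $i$ is slack, and it leads. Add $t\eta_j/s$ to $q_j(s)$ for each $j\ne i$, and compensate at $i$. For small $t$ this gives a feasible point, so

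$$m\big((z+t\eta)/s\big)\le m(z/s)-\frac ts\sum_j\big[g(s)-I_j(q_j(s))\big]\eta_j+o(t).$$

For $s<s_*$ the vertex remains feasible, so $m$ does not increase. The difference quotients are uniformly bounded, and Fatou's lemma applies.

With $p=z/S$, the first term of $\mathcal E$ has derivative $\sum_j\eta_j[Y_j(p_j)+\Psi(p)]$. The upper limit of integration contributes $-\Psi(p)\sum_j\eta_j$. Adding these terms proves the inequality.

Taking $\eta=\pm z$ gives $\mathcal E=z\cdot y$. At a maximizer, taking $\sum\eta_j=0$ shows that $x_j+y_j(p)$ is independent of $j\in N$. Averaging with weights $p_j$ identifies the common value. □

**5. The reduction in the dual variables.** Now take $N=\{0,\dots,d\}$, and let $p$ be a strictly positive point of $\Delta$. Apply Lemma 4.3 with $z=p$, and number the projects so that

$$p_0=s_0<s_1\le\dots\le s_d=1 .$$

Put $g_0=0$ and $g_k=g(s_k)>0$ for $k\ge1$. For a vector $\eta$ with sum zero, write

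$$Z_k=\sum_{j\le k}p_j,\qquad H_k=\sum_{j\le k}\eta_j,\qquad 
\omega_k=\sqrt{\frac{p_kZ_{k-1}}{Z_k}}\Big(\frac{\eta_k}{p_k}-\frac{H_{k-1}}{Z_{k-1}}\Big).$$

The $\omega_k$, $1\le k\le d$, are the classical weighted Helmert coordinates.

LEMMA 5.1. *The function $\mathcal E$ is twice differentiable in the relative interior of $\Delta$, and*

$$-D^2\mathcal E(p)(\eta,\eta)=\sum_{k=1}^dg_k\,\omega_k^2 . \tag{5.1}$$

PROOF. We differentiate the second expression in (4.2), extending its integrand by zero to $s\le p_0$. The minimizer satisfies $q_0(s)=\min(1,p_0/s)$. Its other coordinates thus stay in $[0,1-p_0]$, where the indices are Lipschitz. By this formula for $q_0$ and Lemma 4.2(ii), the integrand is locally Lipschitz in $p$, uniformly in $s$. Likewise $g$ is Lipschitz in $s$.

Fix $s\in(s_k,s_{k+1})$, and replace $p$ by $p+t\eta$ with $t$ small. Labels $0,\dots,k$ remain nonleaders and stay at their bounds. The other labels remain slack. By uniqueness of the balanced point, the coordinates of the slack labels, and hence the leading index, depend only on $(Z_k+tH_k)/s$. The new leading index is therefore

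$$g\big(sZ_k/(Z_k+tH_k)\big).$$

For almost every $s$, its derivative at $t=0$ is $-sg'(s)H_k/Z_k$. For $j\le k$, the derivative of $I_j((p_j+t\eta_j)/s)$ is $-s(\eta_j/p_j)\frac d{ds}I_j(p_j/s)$. For $j>k$, the integrand remains zero. Dominated convergence gives

$$Dy_j(p)\eta=-g_j\frac{\eta_j}{p_j}-\sum_{k=j}^{d-1}(g_{k+1}-g_k)\frac{H_k}{Z_k}.$$

This is linear in $\eta$, and $y$ is locally Lipschitz, so $y$ is differentiable. By Lemma 4.4, $y$ is the gradient of the locally Lipschitz function $\mathcal E$ almost everywhere, and hence everywhere by continuity.

Multiply the last display by $-\eta_j$, sum over $j$, and use $g_0=H_d=0$. The result is

$$\sum_{k=1}^dg_k\Big[\frac{\eta_k^2}{p_k}+\frac{H_{k-1}^2}{Z_{k-1}}-\frac{H_k^2}{Z_k}\Big],$$

and the bracket equals $\omega_k^2$. □

In particular, $\mathcal E$ is concave. The next lemma gives the stronger bound needed for optimality.

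LEMMA 5.2. *For $1\le j\le d$, we have $-D^2\mathcal E(p)(\eta,\eta)\ge\eta_j^2/a_j(p_j)$.*

PROOF. Inverting the definition of the $\omega_k$ gives

$$\frac{\eta_j}{p_j}=\Big(\frac1{p_j}-\frac1{Z_j}\Big)^{1/2}\omega_j-\sum_{l>j}\Big(\frac1{Z_{l-1}}-\frac1{Z_l}\Big)^{1/2}\omega_l .$$

For $k\ge j$ put

$$C_k=\frac1{g_j}\Big(\frac1{p_j}-\frac1{Z_j}\Big)+\sum_{l=j+1}^k\frac1{g_l}\Big(\frac1{Z_{l-1}}-\frac1{Z_l}\Big)\ge0 .$$

By Cauchy–Schwarz, $\eta_j^2\le p_j^2C_d\sum_kg_k\omega_k^2$. It suffices to prove

$$p_j^2C_d\le a_j(p_j). \tag{5.2}$$

If $j=d$, this is an equality. Otherwise, for $s_k\le s\le s_{k+1}$ and $j\le k<d$, define

$$D(s)=\frac{p_j^2}{s}\Big[C_k+\frac1{g(s)}\Big(\frac1{Z_k}-\frac1s\Big)\Big]
=p_j^2\Big[\frac{C_k}s+\frac{w(1-w)}{Z_k^2\,g(s)}\Big],\qquad w=\frac{Z_k}s .$$

These definitions agree at common endpoints, and $D(1)=p_j^2C_d$. Since $g_j=I_j(p_j/s_j)$,

$$D(s_j)=a_j(p_j/s_j)\le a_j(p_j).$$

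It remains to show that $D$ is nonincreasing. Take $s<s'$ in $[s_k,s_{k+1}]$, put $w'=Z_k/s'$, and consider the ratios $q_l(s')/q_l(s)$. All are at least $s/s'=w'/w$, with equality for $l\le k$. Their weighted average over $l>k$ is $(1-w')/(1-w)>1$. So the largest ratio is at least this number, and it belongs to a label $l>k$, which leads at $q(s)$. By (4.1),

$$g(s')\ge\frac{w'(1-w')}{w(1-w)}\,g(s).$$

Both terms of $D$ are therefore nonincreasing. □

THEOREM 5.3. *The function $\Phi$ is convex, has a Lipschitz gradient, and satisfies*

$$\Phi-x_j\ge Y_j(\partial_j\Phi)\quad\text{everywhere},\qquad \partial_{jj}\Phi\le a_j(\partial_j\Phi)\quad\text{a.e.} \tag{5.3}$$

*Moreover, $V\le\Phi$.*

PROOF. First let $M$ be finite. Define $\Phi_\varepsilon$ by adding $-\varepsilon\sum p_j\log p_j$ to the objective in (2.8). The maximizer $p$ is now unique and strictly positive, and $\partial_j\Phi_\varepsilon=p_j$. The first-order conditions and Lemma 4.4 give

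$$\Phi_\varepsilon-x_j=y_j(p)-\varepsilon\log p_j\ge Y_j(p_j).$$

In the coordinates $p_1,\dots,p_d$, these conditions define a homeomorphism $p\mapsto x$ from the open simplex onto $\mathbb R^d$. It is differentiable, with a positive definite derivative $\Lambda$. By Lemma 5.2, $\eta\cdot\Lambda\eta\ge\eta_j^2/a_j(p_j)$ for all $\eta\in\mathbb R^d$. Hence $D^2\Phi_\varepsilon=\Lambda^{-1}$, and taking for $\eta$ the $j$th column of $\Lambda^{-1}$ yields $\partial_{jj}\Phi_\varepsilon\le a_j(p_j)$.

The Hessians are positive definite with bounded diagonal, so they are bounded uniformly in $\varepsilon$ and $M$. Let $\varepsilon\downarrow0$, and then $M\downarrow-\infty$ if required. The functions and their gradients converge locally uniformly, and (5.3) follows.

Since $A_j$ is nondecreasing in $y$, (5.3) implies, for every $j$ and $u\in U_j$,

$$\tfrac12\sigma_j^2(u)\,\partial_{jj}\Phi+\mu_j(u)\,\partial_j\Phi+\alpha x_j-c_j(u)-\alpha\Phi\le0\quad\text{a.e.} \tag{5.4}$$

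Convolution with an even mollifier preserves these inequalities. Itô's rule and a passage to the limit show that, under every policy,

$$e^{-\alpha t}\Phi(X(t))+\int_0^te^{-\alpha r}\big(\alpha X_{i(r)}(r)-c_{i(r)}(u(r))\big)\,dr \tag{5.5}$$

is a supermartingale. Also $\mathcal E(e_j)=Y_j(1)\ge K_j$, so $\Phi$ dominates the terminal payment. Finally, $\sup_{t\le\tau}e^{-\alpha t}|X(t)|$ is integrable, because the coefficients are bounded and either $\alpha>0$ or $E\tau<\infty$. Optional stopping gives $V\le\Phi$. □

Every maximizer in (2.8) supplies a subgradient of $\Phi$. The maximizer is therefore unique and is determined by $\nabla\Phi$.

**6. Construction of the optimal process.** Fix $x$, and let $p$ be its maximizer.

Suppose first that $p=e_k$. We claim that $\Phi(x)=x_k+K_k$, so that stopping is optimal. This is clear if $k=0$ or if the first case of (3.2) holds. In the second case, (5.3) makes $e^{Cx_k}(1-\partial_k\Phi)$ nondecreasing in $x_k$. Then $\partial_k\Phi=1$ on the whole half-line to the left of $x$. This contradicts the bound $\Phi\ge x_j+y_j^*$ for another project $j$. Conversely, if $\Phi(x)=x_k+K_k$, then $e_k$ is the maximizer.

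From now on the support $N$ of $p$ has at least two labels. Apply Lemma 4.3 with $z=p$.

*The curve of running minima.* For $s_*<s\le1$, define

$$v(s)=\Phi(x)-\int_s^1g(r)\frac{dr}r,\qquad 
\xi_j(s)=\begin{cases}v(s)-Y_j(q_j(s)),&j\in N,\ s\le s_j,\\ x_j,&\text{otherwise.}\end{cases}$$

By (4.2) and (4.3), each $\xi_j$ is continuous, and $\xi(1)=x$. For almost every $s<s_j$,

$$\dot\xi_j=\frac gs+g\,\frac{\dot q_j}{q_j}=g\,\frac{\dot z_j(s)}{z_j(s)}\ge0 .$$

Since $\sum_j\dot z_j(s)=1$, it follows that

$$dv=\sum_jq_j\,d\xi_j . \tag{6.1}$$

Reparametrize $v,q,\xi$ by $\lambda=\sum_{j\ge1}(x_j-\xi_j)$, which ranges over an interval $[0,\lambda_*)$. This change is locally bi-Lipschitz, because $\sum\dot\xi_j\ge g/s>0$. If $s_*=0$, then $g$ is a positive constant near zero, so $\lambda_*=\infty$. If $s_*>0$, then $\lambda_*<\infty$ and

$$v(\lambda_*)=x_k+Y_k(1)=x_k+K_k \tag{6.2}$$

for the label $k$ of Lemma 4.3(iii). To see the last equality when $k\geq 1$, note that $I_k(q_k)\le g\to0$ as $q_k\to1$, which excludes the second case of (3.2).

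The numbers $\pi_j(\lambda)=-d\xi_j/d\lambda$ form a probability vector. Choose a version carried by the projects $j\in N$ with $s\le s_j$. Beyond $\lambda_*$, extend $\pi$ by any constant probability vector, and extend $\xi$ accordingly.

*The state process.* We use the labelled-excursion construction of Walsh's Brownian motion [1]. Let $\beta$ be a standard Brownian motion, $L(t)=-\min_{r\le t}\beta(r)$, and $R=\beta+L$. Label the excursions of $R$ independently, giving an excursion at local time $\lambda$ the label $j$ with probability $\pi_j(\lambda)$. Let $i(t)$ be the current label, with a fixed value on the Lebesgue-null set $\{R=0\}$. The process $\beta$ remains a Brownian motion in the filtration of $(\beta,i)$. We claim that

$$X_j(t):=x_j+\int_0^t1_{\{i(r)=j\}}\,d\beta(r)=\xi_j(L(t))+R_j(t),\qquad R_j=R\,1_{\{i=j\}}. \tag{6.3}$$

To check this, restrict the integral to the times at which the current excursion has already reached $\varepsilon$. Up to an error of at most $\varepsilon$, the result is $R_j(t)$ minus $\varepsilon$ times the number of completed $j$-excursions that reached $\varepsilon$. In local time these excursions form a Poisson process of intensity $\pi_j/\varepsilon$. Letting $\varepsilon\downarrow0$ proves (6.3).

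For $j\in N\setminus\{0\}$, put $\theta_j(t)=\zeta_j(q_j(L(t)))$. Let $\tau$ be the first time at which $L=\lambda_*$, or $\theta_j+R_j=\zeta_j(1)$ for some $j$. During an excursion before $\tau$, with $i=i(t)$, put

$$P(t)=\varphi_i'\big(\theta_i(t)+R(t)\big)\in(0,1).$$

Let $u(t)$ attain the minimum in $A_i(Y_i(P(t)),P(t))$, using a Borel selection. At all other times use fixed actions.

All these processes are nonanticipating functionals of $X$. Change time by the clock $\int\sigma_i^{-2}(u)\,dt$, and then apply Girsanov's theorem on the path space of $X$. The coefficients are bounded and the volatilities are bounded away from zero, so we obtain

$$d\beta=\mu_i(u)\,dt+\sigma_i(u)\,dB .$$

The pathwise identity (6.3) is preserved. We now have a solution of (2.1) whose running minima are $\xi(L)$ and whose idle projects sit at those minima.

If $\alpha=0$, then $R$ is bounded before $\tau$, by (3.2). Since $\mu_i\ge0$, the process $R^2$ has drift $2R\mu_i+\sigma_i^2$, which is bounded below by a positive constant. Hence $E\tau<\infty$, and the policy is admissible.

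*Its reward.* For $t<\tau$ let

$$W=v(L)+\sum_{j\in N\setminus\{0\}}\big[\varphi_j(\theta_j+R_j)-\varphi_j(\theta_j)\big],$$

and extend $W$ continuously to $\tau$. Then $W(0)=\Phi(x)$. The measures $dv(L)$, $d\xi_j(L)$ and $d\theta_j$ are carried by $\{R=0\}$, where $\varphi_j'(\theta_j+R_j)=q_j$. In Itô's rule the $d\theta_j$ terms therefore cancel, and the $dv$ and $d\xi_j$ terms cancel by (6.1). Using (3.1), we obtain

$$dW=P\,d\beta+\tfrac12a_i(P)\,d\langle\beta\rangle .$$

During an excursion we have $v-\xi_i=Y_i(q_i)=\varphi_i(\theta_i)-\theta_i$, and so

$$W-X_i=Y_i(P). \tag{6.4}$$

By the choice of $u$, the process (5.5) with $W$ in place of $\Phi(X)$, stopped at $\tau$, has zero drift. It is a martingale with the bounded integrand $e^{-\alpha t}P\sigma_i$.

On $\{\tau<\infty\}$, relations (3.2), (6.2) and (6.4) show that $W(\tau)=X_k(\tau)+K_k$ for some $k$. By (6.4), $W$ grows at most linearly in $X$, so we may let $t\to\infty$ as in Theorem 5.3. The policy thus earns at least $\Phi(x)$. Hence $V=\Phi$, and parts (a) and (b) of Theorem 2.1 are proved.

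*Its feedback form.* Stopped at $\tau$, the process $e^{-\alpha t}(\Phi(X)-W)$ is a supermartingale starting from zero. Its negative part vanishes at $\tau$, and before $\tau$ it is at most $Ce^{-\alpha t}$, by (5.3) and (6.4). The negative part thus tends to zero in $L^1$. The supermartingale is consequently nonnegative, and so identically zero. We conclude that $\Phi(X)=W$ up to $\tau$.

During an excursion only $X_i$ moves, and it covers a nondegenerate interval. Differentiating the identity $\Phi(X)=W$ along that interval gives $p_i(X)=P\in(0,1)$. By (4.3) and (6.4),

$$y_i(p(X))=Y_i(p_i(X)).$$

The integrand in the second expression of (4.2) is continuous and nonnegative, so it must vanish. Its value at $s=1$ shows that $i$ leads at $p(X)$.

Finally, $p(X)$ is not a vertex during excursions before $\tau$. At a zero of $R$ before $\tau$, continuity gives $p_j(X)=q_j(L)\in(0,1)$ for some $j$, so it is not a vertex there either. At $\tau$ the value equals the terminal payment, so $p(X)$ is a vertex. This completes the proof of Theorem 2.1. □

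REMARK (The index cannot be a function of $x_j$ alone). Take two projects as in (3.3), with $c_2$ so large that $a_1(0)<a_2(1)$. Choose a state with

$$x_1<x_2<x_1+Y_1(0)<x_2+Y_2(0).$$

If $M=-\infty$, translation invariance gives $\partial_{22}V=\partial_{11}V\le a_1(0)$. Thus (5.4) is strict for project 2.

If instead $x_1+Y_1(0)<M<x_2+Y_2(0)$, then transferring the mass $p_1$ to label $0$ raises the objective in (2.8) by at least $p_1(M-x_1-Y_1(0))$. So $V$ is locally independent of $x_1$, and (5.4) is strict for project 1.

Stopping is suboptimal in both cases, since $\varphi_j>0$ to the right of $-Y_j(0)$. Changing $M$ therefore reverses the priority between two unchanged projects, which no Gittins rule can do.

REMARK (Some condition on the drifts is needed). Let $\alpha=0$, $d=2$, $M=-\infty$, $K_j=0$ and $\sigma_j^2=2$, with $(\mu_1,c_1)=(-1,1)$ and $(\mu_2,c_2)=(0,3/2)$. The problem is one-dimensional: $V=x_2+f(x_1-x_2)$, with $f''=\min(1+f',3/2)$ between the stopping points. Project 1 is engaged while $f'<1/2$ and is set aside when it *rises*. The last assertion of Theorem 2.1(c) fails.

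**7. Geometric projects.** Let the engaged project have size $\Pi_j=e^{X_j}$, with

$$d\Pi_j=\Pi_j\big[\mu_j(u)\,dt+\sigma_j(u)\,dB\big],$$

and let it pay at the rate $h_j(u)\Pi_j$, where $h_j$ is continuous. Adoption pays $e^{K_j}\Pi_j$, and retirement pays $e^M$. In place of (2.3), assume

$$0\le\mu_j<\alpha,\qquad h_j\ge0,\qquad e^{y_j^*}:=\max\Big\{e^{K_j},\max_{U_j}\frac{h_j}{\alpha-\mu_j}\Big\}>0. \tag{7.1}$$

Replace (2.4)–(2.6) by

$$A_j(y,p)=\min_{U_j}\frac{2(\alpha-\mu_jp-h_je^{-y})}{\sigma_j^2},\qquad a_j(p)=A_j(Y_j(p),p),$$

$$I_j(p)=-pY_j'(p)=\frac{p(1-p)}{a_j(p)+p(1-p)},\qquad Y_j\ge Y_j(1)=y_j^*. \tag{7.2}$$

THEOREM 7.1. *Under (7.1), equation (7.2) has a unique Lipschitz solution. All the conclusions of Theorem 2.1 hold for the geometric problem, with $\log V$ in place of $V$, regarded as a function of $x_j=\log\Pi_j(0)$.*

PROOF. Put $r=1-p$, $w=Y-y^*$ and $\kappa=\alpha-\mu-he^{-y^*}\ge0$. Then

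$$\alpha-\mu p-he^{-Y}=\kappa+\mu r+he^{-y^*}(1-e^{-w})\ge\alpha\min(r,1-e^{-w}). \tag{7.3}$$

The equation is $w'=r/[A+r(1-r)]$. For $w\ge0$ and $0<r<1$, its right side is positive, locally Lipschitz and nonincreasing in $w$. It is at most $2$ when $r\le1/2$. Solving from $w(\varepsilon)=0$ and letting $\varepsilon\downarrow0$ gives a Lipschitz solution on $[0,1/2]$, and (7.3) extends it to $[0,1]$. Uniqueness follows as in Lemma 3.1. By (7.3), $a$ is Lipschitz, nonincreasing in $p$, and positive for $p<1$.

Write $\tilde I_j=p(1-p)/a_j$, so that $I_j=\tilde I_j/(1+\tilde I_j)$. The two families of indices order the labels in the same way. Thus (4.1) holds for $\tilde I$, and the last assertion of Lemma 4.1 holds for $I$. Lemmas 4.2–4.4 and 5.1 use only that assertion, the ordering, the regularity of the indices, and the identity $I_j=-pY_j'$. They remain valid.

In Lemma 5.2 we now have $1/g_k=1+1/\tilde g_k$. The constant terms telescope, and (5.2) applies to $\tilde I$. Hence

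$$p_j^2C_d=p_j(1-p_j)+p_j^2\tilde C_d\le p_j(1-p_j)+a_j(p_j).$$

So (5.3) holds with $a_j(p)+p(1-p)$ in place of $a_j(p)$. For $F=e^\Phi$ this gives

$$\tfrac12\sigma_j^2(\partial_{jj}F-\partial_jF)+\mu_j\,\partial_jF+h_je^{x_j}-\alpha F\le0 .$$

Convolution with an even mollifier preserves this inequality, since it increases $e^{x_j}$ and $h_j\ge0$. The analogue of (5.5) is a nonnegative supermartingale, and therefore $V\le e^\Phi$.

For the converse, define $\zeta_j$ and $\varphi_j$ using $a_j(p)+p(1-p)$. The alternative (3.2) still holds. Carry out the construction of Section 6, giving $\beta$ the drift $\mu_i-\sigma_i^2/2$. By (6.4) and Itô's rule,

$$e^{-\alpha t}e^{W(t)}+\int_0^te^{-\alpha r}h_i(u)\,\Pi_i\,dr$$

has zero drift before $\tau$. By (6.4) again, $e^W\le C\sum_j\Pi_j$, so the stopped process is a true martingale. Since $\max_{j,u}\mu_j(u)<\alpha$, we have $e^{-\alpha t}E\sum_j\Pi_j(t)\to0$. The policy therefore earns $e^{\Phi(x)}$.

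The same estimate shows that the negative part of the stopped supermartingale $e^{-\alpha t}(e^{\Phi(X)}-e^W)$ tends to zero in $L^1$. Hence $\Phi(X)=W$ up to $\tau$, and the feedback description follows as in Section 6. □

## REFERENCES

[1] BARLOW, M., PITMAN, J. and YOR, M. (1989). On Walsh's Brownian motions. *Séminaire de Probabilités XXIII. Lecture Notes in Math.* **1372** 275–293.

[2] BROWN, D. B. and SMITH, J. E. (2013). Optimal sequential exploration: bandits, clairvoyants, and wildcats. *Oper. Res.* **61** 644–665.

[3] CHAWLA, S., CHRISTOU, D., HARLEV, A. and SCULLY, Z. (2024). Combinatorial selection with costly information. arXiv:2412.03860.

[4] EL KAROUI, N. and KARATZAS, I. (1994). Dynamic allocation problems in continuous time. *Ann. Appl. Probab.* **4** 255–286.

[5] FU, H., LI, J. and LIU, D. (2023). Pandora box problem with nonobligatory inspection: hardness and approximation scheme. *Proc. 55th ACM Symposium on Theory of Computing.*

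[6] GITTINS, J. C. (1979). Bandit processes and dynamic allocation indices. *J. Roy. Statist. Soc. Ser. B* **41** 148–177.

[7] GLAZEBROOK, K. D. (1982). On a sufficient condition for superprocesses due to Whittle. *J. Appl. Probab.* **19** 99–110.

[8] KARATZAS, I. (1984). Gittins indices in the dynamic allocation problem for diffusion processes. *Ann. Probab.* **12** 173–192.

[9] KE, T. T., SHEN, Z.-J. M. and VILLAS-BOAS, J. M. (2016). Search for information on multiple products. *Management Sci.* **62** 3576–3603.

[10] KE, T. T. and VILLAS-BOAS, J. M. (2019). Optimal learning before choice. *J. Econom. Theory* **180** 383–437.

[11] MANDELBAUM, A. (1987). Continuous multi-armed bandits and multiparameter processes. *Ann. Probab.* **15** 1527–1556.

[12] MOSCARINI, G. and SMITH, L. (2001). The optimal level of experimentation. *Econometrica* **69** 1629–1644.

[13] NASH, P. (1973). *Optimal Allocation of Resources Between Research Projects.* Ph.D. thesis, Cambridge University.

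[14] WHITTLE, P. (1980). Multi-armed bandits and the Gittins index. *J. Roy. Statist. Soc. Ser. B* **42** 143–149.
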